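\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}

\title{Regret and Memory in Random Order Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
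In the random order model, an adversary fixes $T$ smooth, $G$-Lipschitz and possibly non-convex losses whose average is $\lambda$-strongly convex, and the learner receives them shuffled. The algorithm of \citet{skm} has optimal regret up to additive terms, but stores all $T$ losses. We show that storing $m$ losses suffices for expected regret
\[
O\Big(\frac{G^2}{\lambda}\Big(\log T+\min\Big\{\frac{\kappa}{\sqrt{m+1}},\ \Big(\frac{T}{m+1}\Big)^{1/3}\Big\}\Big)\Big),
\]
where $\kappa$ is the condition number. Thus $\kappa^2$ stored losses give the optimal regret at every horizon, with no additive terms. We also prove a lower bound for every $m$, which determines the worst case trade-off over $\kappa$ up to absolute constants. It holds for randomized first-order algorithms with unlimited auxiliary memory and any fixed query budget.
\end{abstract}

\section{Introduction}

In online optimization a learner repeatedly picks a point $w_t$ in a convex set $W\subset\R^d$, pays $f_t(w_t)$, and competes with the best fixed point. \citet{garber} introduced a version in which only the average of the losses has to be strongly convex. To make sublinear regret possible, the adversary's losses are shuffled before play begins.

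The best known bounds under these assumptions are due to \citet{skm}. For $G$-Lipschitz, $\beta$-smooth losses with a $\lambda$-strongly convex average, on a domain of diameter $D$, their main theorem bounds the expected regret of ReservoirSGD by
\begin{equation}\label{eq:skm}
\frac{2G^2}{\lambda}(1+\log T)+\frac{40G^2+\beta^2D^2+2\beta GD}{\lambda}.
\end{equation}
The leading term has the optimal order. ReservoirSGD simulates independent samples by replaying old losses, and keeps the whole history for this purpose. Their second algorithm uses $O(d)$ memory, but its leading term is larger by the factor $\kappa=\beta/\lambda$. This leaves open how much of the history is needed for optimal regret, and how the regret grows when less of it is kept.

\subsection{Our results}

Our main result holds under the assumptions of \citet{skm}.

\begin{theorem*}[informal]
For every $m\ge0$, Algorithm~\ref{alg} stores at most $m$ losses and has expected regret
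\[
O\Big(\frac{G^2}{\lambda}\Big(\log T+\min\Big\{\frac{\kappa}{\sqrt{m+1}},\ \Big(\frac{T}{m+1}\Big)^{1/3}\Big\}\Big)\Big).
\]
\end{theorem*}

Taking $m\approx\kappa^2$ gives regret $O((G^2/\lambda)\log T)$. Compared with \eqref{eq:skm}, the number of stored losses and vectors is bounded independently of $T$, and the terms involving $\beta$ and $D$ disappear, although our numerical constants are larger. Taking $m=0$ gives $O(d)$ memory and improves $\kappa\log T$ to $\kappa+\log T$. The algorithm evaluates $O(m+1)$ gradients per round on average. Once $T$ exceeds a polynomial in $\kappa$, this can be reduced to $O(1)$ (Theorem~\ref{thm:single}).

The second term in the minimum is tight for every buffer size.

\begin{theorem*}[informal]
With a buffer of $m$ losses, the minimax regret over all dimensions and smoothness constants is
$\Theta\big((G^2/\lambda)(\log T+(T/(m+1))^{1/3})\big)$.
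\end{theorem*}

So optimal regret uniformly in $\kappa$ takes a buffer of order $T/\log^3T$, while for each fixed $\kappa$ a buffer of constant size is enough. The hard instances have very large $d$ and $\beta$. Whether the term $\kappa/\sqrt{m+1}$ is also tight remains open.

\subsection{Overview of techniques}

After $t$ rounds, the bias of a fresh gradient comes from the $t$ losses already seen, which have total weight $t/T$ in the average. We estimate their contribution by rare replays with large importance weights. The replays are scheduled in advance, so all other losses can be discarded in the round they arrive. With control variates in the style of \citet{svrg} and \citet{saga}, $m$ replays support about $n$ steps of SGD provided that $n^2\min\{n,\kappa^2\}\lesssim(m+1)T^2$. We then freeze the decision, at a cost of order $(G^2/\lambda)T/n$. To pass from optimization error to regret we follow the stability approach of \citet{skm}, and obtain the stability by bagging.

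For the lower bound, we reveal the coordinates of the minimizer one at a time. Every gradient carries a small marker that names a set of losses that have already arrived. Only a loss in this set can reveal the next coordinate, and it is removed from the set when it does. Since at most $m+1$ members of the set are still available, the learner never finds coordinate $m+2$.

\subsection{Related work}

\citet{garber} prove high-probability bounds that, for general losses, depend on the dimension and scale as $\lambda^{-3}$. After \citet{skm}, variance-dependent bounds for random order were given by \citet{sachs} for convex losses, and by \citet{chen} when the conditional mean loss of each round is convex. Neither condition follows from convexity of the average. \citet{bernasconi} transfer i.i.d.\ algorithms to random order by resampling the stored past, with an overhead of $\widetilde O(\sqrt T)$. \citet{sakaue} obtain small-loss bounds by running an offline algorithm on the entire prefix. None of these works bounds the regret as a function of the buffer size.

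That bagging stabilizes an arbitrary algorithm is due to \citet{sbw1,sbw2}, and Lemma~\ref{lem:bag} is a variance form of their result. Our step sizes and iterate averaging come from \citet{lsb}. The lower bound starts from the max-of-affine function of \citet{ny}, and treats randomized algorithms by a random embedding, as in \citet{ws} and \citet{cdhs}. The idea of writing past samples into the iterate appears in \citet{klms}, who use it to prove lower bounds for SGD.

\section{Setup: Random-Order Online Optimization with a Buffer}

Let $Z$ be a set of $T\ge2$ datapoints and $W\subset\R^d$ a compact convex set of diameter $D>0$, with Euclidean projection $\Pi_W$. For a loss $f:W\times Z\to\R$, write $F(w)=\frac1T\sum_{z\in Z}f(w;z)$, and let $w^*$ minimize $F$ over $W$.

\begin{assumption}\label{as:lip}
$\norm{\nabla f(w;z)}\le G$ for all $w\in W$ and $z\in Z$.
\end{assumption}
\begin{assumption}\label{as:smooth}
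Each $\nabla f(\cdot;z)$ is $\beta$-Lipschitz on $W$.
\end{assumption}
\begin{assumption}\label{as:sc}
$F$ is $\lambda$-strongly convex on $W$.
\end{assumption}

We set $\kappa=\beta/\lambda\ge1$. For $w\in W$, the assumptions imply $F(w)-F(w^*)\ge\frac\lambda2\norm{w-w^*}^2$ and $\norm{w-w^*}\le G/\lambda$. The datapoints arrive in a uniformly random order $z_1,\dots,z_T$, and the expected regret is
\[
\Reg_T=\sum_{t=1}^T\E[f(w_t;z_t)-f(w^*;z_t)]=\sum_{t=1}^T\E[f(w_t;z_t)-F(w^*)].
\]

\begin{definition}[$m$-buffer algorithm]
The algorithm knows $T,W,G,\beta,\lambda$, may be randomized, and starts with the buffer $B_1=\emptyset$. In round $t$ it plays $w_t\in W$ and receives $z_t$. It may then make adaptive queries $(w,z)\in W\times(B_t\cup\{z_t\})$, each answered with $f(w;z)$ and $\nabla f(w;z)$. Finally it chooses $B_{t+1}\subseteq B_t\cup\{z_t\}$ with $|B_{t+1}|\le m$. The remaining datapoints of $B_t\cup\{z_t\}$ are \emph{discarded}. Its other memory is unrestricted.
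\end{definition}

Throughout, $0\le m<T$ and $M=m+1$.

\section{Stability and Generalization of Subsampled Runs}

This section provides the tools for bounding $\E[f(w_t;z_t)-F(w_t)]$.

\subsection{Leave-one-out stability without replacement}

The first part of the next lemma is a leave-one-out version of Lemma~1 of \citet{skm}. The second part uses smoothness to do better near $w^*$.

\begin{lemma}\label{lem:gap}
Let $k<t\le T$ and $k\le T/2$. Let $w\in W$ be a function of $z_1,\dots,z_k$ and an independent seed. For $i\le k$, let $w^{(i)}\in W$ be a function of the same variables except $z_i$. Put $\epsilon^2=\sum_{i\le k}\E\norm{w-w^{(i)}}^2$.
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item $\E[f(w;z_t)-F(w)]\le 2G\sqrt k\,\epsilon/T$.
\item If $\E\norm{w-w^*}^2\le\rho^2$ and $\E\norm{w^{(i)}-w^*}^2\le2\rho^2$ for all $i$, then
\[
\E[f(w;z_t)-F(w)]\le\frac{\sqrt k\,\rho}{T}\Big(2G+\frac52\beta\epsilon\Big).
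\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take any loss $\ell$ with average $\bar\ell$ over $Z$. Given the seed and $z_1,\dots,z_k$, the point $z_t$ is uniform on the remaining datapoints. Moreover, exchanging $z_i$ and $z_t$ shows that $\E\ell(w^{(i)};z_t)=\E\ell(w^{(i)};z_i)$. Therefore
\begin{equation}\label{eq:swap}
\E[\ell(w;z_t)-\bar\ell(w)]=\frac1T\sum_{i\le k}\E[\ell(w;z_t)-\ell(w;z_i)]
\le\frac2T\sum_{i\le k}\E\max_z|\ell(w;z)-\ell(w^{(i)};z)|.
\end{equation}
Taking $\ell=f$ and applying Cauchy--Schwarz proves (i).

For (ii), take $\ell(w;z)=f(w;z)-\ip{\nabla f(w^*;z)}{w-w^*}$. Its gradient has norm at most $\beta\norm{w-w^*}$, so
\[
|\ell(w;z)-\ell(w';z)|\le\tfrac\beta2(\norm{w-w^*}+\norm{w'-w^*})\norm{w-w'}.
\]
Hence \eqref{eq:swap} is at most $(1+\sqrt2)\beta\rho\sqrt k\,\epsilon/T$. To handle the linear part of $f$, put $\nu_z=\nabla f(w^*;z)-\nabla F(w^*)$. These vectors sum to zero, so $\E\ip{\nu_{z_i}}{\nu_{z_j}}\le0$ for $i\ne j$, and $\E\norm{\sum_{i\le k}\nu_{z_i}}^2\le kG^2$. The linear part thus contributes
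\[
\E\ip{\nu_{z_t}}{w-w^*}=-\frac1{T-k}\E\Big\langle\sum_{i\le k}\nu_{z_i},\,w-w^*\Big\rangle\le\frac{2G\sqrt k\,\rho}{T}.\qedhere
\]
\end{proof}

\subsection{Stability by bagging}

In the next lemma, $y(b)$ should be read as the output of an algorithm that ignores the $i$th datapoint when $b_i=0$.

\begin{lemma}\label{lem:bag}
Let $y:\{0,1\}^k\to W$, and let $b,b^1,\dots,b^M$ be independent and uniform on $\{0,1\}^k$. Put $w=\frac1M\sum_jy(b^j)$, $w^{(i)}=\E[y(b)\mid b_i=0]$ and $\rho^2=\E\norm{y(b)-w^*}^2$. Then $\E\norm{w-w^*}^2\le\rho^2$, $\norm{w^{(i)}-w^*}^2\le2\rho^2$, and
\[
\sum_{i\le k}\E\norm{w-w^{(i)}}^2\le(1+k/M)\rho^2.
\]
\end{lemma}
\begin{proof}
The first two claims follow from Jensen's inequality. Let $\mu=\E y(b)$. Then $\mu-w^{(i)}=\E[(2b_i-1)(y(b)-w^*)]$, and the functions $2b_i-1$ are orthonormal. Bessel's inequality gives $\sum_i\norm{\mu-w^{(i)}}^2\le\rho^2$. Finally, $\E\norm{w-w^{(i)}}^2=\E\norm{w-\mu}^2+\norm{\mu-w^{(i)}}^2$ and $\E\norm{w-\mu}^2\le\rho^2/M$.
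\end{proof}

\section{SGD with a Bounded Buffer}

We use the parameters
\[
\Lambda=\min\Big\{\frac\kappa{\sqrt M},\Big(\frac TM\Big)^{1/3}\Big\},\qquad
n=\Big\lfloor\frac{T}{28(1+\Lambda)}\Big\rfloor,\qquad
p_s=\min\Big\{1,\frac{M}{4n^{3/2}\sqrt s}\Big\},\qquad
\eta_t=\frac2{\lambda(t+1)}.
\]
If $n=0$, the algorithm plays a fixed point throughout, and its regret is at most $TG^2/\lambda\le28(1+\Lambda)G^2/\lambda$. We therefore assume $n\ge1$. When $\Lambda=(T/M)^{1/3}$ we have $n\le T/\Lambda=M\Lambda^2$. So in all cases
\begin{equation}\label{eq:param}
\min\{\kappa,\sqrt n\}\le\Lambda\sqrt M\le\frac{T\sqrt M}{28n}.
\end{equation}

\subsection{Sparse replay SGD}

A \emph{schedule} is an array of bits $(I_{s,t})_{1\le s<t\le n}$, where $I_{s,t}=1$ means that $z_s$ is replayed in round $t$. A \emph{copy} of SGD starts at a fixed $x_1\in W$ and has its own independent fair bits $b_1,\dots,b_n$. Let $\bar s$ be the largest power of two not exceeding $s$, and let $u_s=\nabla f(x_{\bar s};z_s)$ and $N_t=\sum_{s<t}b_s$. The copy uses the gradient estimate
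\begin{equation}\label{eq:est}
\hat g_t=2b_t\Big[\Big(1-\frac{N_t}T\Big)\nabla f(x_t;z_t)+\frac1T\sum_{s<t}b_s\Big(u_s+\frac{I_{s,t}}{p_s}\big(\nabla f(x_t;z_s)-u_s\big)\Big)\Big],
\end{equation}
and proposes the point $y_t=\sum_{s\le t}\frac{2s}{t(t+1)}x_s$. If $b_s=0$, its iterates do not depend on $z_s$.

\begin{algorithm}[ht]
\caption{SparseReplaySGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} buffer size $m$, number of copies $J$, point $x_1\in W$
\STATE Draw independent $I_{s,t}\sim\mathrm{Bernoulli}(p_s)$, and redraw the schedule until $\sum_{s<t}I_{s,t}\le m$
\FOR{$t=1$ to $n$}
\STATE Play the mean $w_t$ of the $J$ proposals $y_t$, and receive $z_t$
\STATE In each copy, set $x_{t+1}\leftarrow\Pi_W(x_t-\eta_t\hat g_t)$
\STATE Keep exactly those $z_s$, $s\le t$, that have $I_{s,t'}=1$ for some $t'>t$
\ENDFOR
\STATE Play $w_n$ in all remaining rounds
\end{algorithmic}
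\end{algorithm}

The copies share the schedule, so the buffer never holds more than $m$ losses. Each copy keeps $x_t$, $y_t$, the running sum of $b_su_s$, and the checkpoints $x_{\bar s}$ of the current and buffered losses. This is $O(\min\{M,\log T\})$ vectors. Over the whole game, each copy evaluates at most $2(n+m)$ gradients.

It is easier to analyze the \emph{free schedule}, which is drawn once and never rejected. It has at most $n\sum_{s\le n}p_s\le M/2$ replays in expectation, so by Markov's inequality it is accepted with probability at least $1/2$. Hence
\begin{equation}\label{eq:double}
\E[Y]\le2\,\E_{\mathrm{free}}[Y]\qquad\text{for every random variable }Y\ge0.
\end{equation}

Write $\hat g_t=2b_t(a_t(x_t)+\zeta_t)$, where
\[
a_t(x)=\Big(1-\frac{N_t}T\Big)\nabla f(x;z_t)+\frac1T\sum_{s<t}b_s\nabla f(x;z_s),\qquad
\zeta_t=\frac1T\sum_{s<t}b_s\Big(\frac{I_{s,t}}{p_s}-1\Big)\big(\nabla f(x_t;z_s)-u_s\big).
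\]
The next lemma shows that the replay noise $\zeta_t$ is no larger than an ordinary stochastic gradient.

\begin{lemma}\label{lem:conv}
Under the free schedule, for all $t\le n$,
\[
\E\norm{\zeta_t}^2\le G^2,\quad
\E\norm{\hat g_t}^2\le4G^2,\quad
\E\norm{x_t-w^*}^2\le\frac{16G^2}{\lambda^2t},\quad
\E[F(y_t)-F(w^*)]\le\frac{8G^2}{\lambda(t+1)}.
\]
\end{lemma}
\begin{proof}
Let $\cF_t$ be generated by the bits $b_s$ and $I_{\cdot,s}$ for $s<t$, and by those $z_s$, $s<t$, for which $b_s=1$. The iterates $x_1,\dots,x_t$ are $\cF_t$-measurable. Given $\cF_t$, the point $z_t$ is uniform on the $T-N_t$ datapoints that the copy has not used, and $b_t$ and $I_{\cdot,t}$ are fresh independent bits. Thus $\E[a_t(x)\mid\cF_t]=\nabla F(x)$ for every $\cF_t$-measurable $x$, and $\E[\zeta_t\mid\cF_t,z_t]=0$. Since $\norm{a_t(x)}\le G$,
\begin{equation}\label{eq:unbiased}
\E[\hat g_t\mid\cF_t]=\nabla F(x_t),\qquad \E\norm{\hat g_t}^2\le2G^2+2\E\norm{\zeta_t}^2.
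\end{equation}

Put $d_t=\E\norm{x_t-w^*}^2$. We argue by induction, assuming that $d_s\le16G^2/(\lambda^2s)$ for $s\le t$ and $\E\norm{\hat g_s}^2\le4G^2$ for $s<t$. This holds for $t=1$. For $s<t$, since $\bar s\ge s/2$,
\[
\E\norm{\nabla f(x_t;z_s)-u_s}^2\le\min\{4G^2,\ 2\beta^2(d_t+d_{\bar s})\}\le G^2\min\{4,\ 96\kappa^2/s\}.
\]
Given $\cF_t$, the summands of $\zeta_t$ are independent and centered, and
\begin{equation}\label{eq:var}
\E(I_{s,t}/p_s-1)^2=1/p_s-1\le4n^{3/2}\sqrt s/M.
\end{equation}
Using \eqref{eq:param}, we obtain
\[
\E\norm{\zeta_t}^2\le\frac{4n^{3/2}G^2}{MT^2}\min\{4n^{3/2},\ 192\kappa^2\sqrt n\}
\le768\,G^2\,\frac{n^2\min\{n,\kappa^2\}}{MT^2}\le G^2,
\]
and so $\E\norm{\hat g_t}^2\le4G^2$.

For $s\le t$, non-expansiveness of $\Pi_W$ and \eqref{eq:unbiased} give $d_{s+1}\le d_s-2\eta_s\E\ip{\nabla F(x_s)}{x_s-w^*}+4\eta_s^2G^2$. By strong convexity,
\[
\E[F(x_s)-F(w^*)]\le\frac\lambda4\big((s-1)d_s-(s+1)d_{s+1}\big)+\frac{4G^2}{\lambda(s+1)}.
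\]
Multiplying by $s$ and summing yields
\[
\sum_{s\le t}s\,\E[F(x_s)-F(w^*)]+\frac\lambda4t(t+1)d_{t+1}\le\frac{4G^2t}\lambda.
\]
This gives the bound on $d_{t+1}$ that completes the induction. By convexity of $F$, it also gives the bound for $y_t$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:sc}, Algorithm~\ref{alg} with $J=m+1$ copies is an $m$-buffer algorithm with
\[
\Reg_T\le\frac{G^2}\lambda\Big(16\log T+600+600\min\Big\{\frac\kappa{\sqrt{m+1}},\Big(\frac T{m+1}\Big)^{1/3}\Big\}\Big).
\]
In particular, $m=\min\{\lfloor\kappa^2\rfloor,T-1\}$ gives $\Reg_T\le(G^2/\lambda)(16\log T+1200)$.
\end{theorem}
\begin{proof}
Fix a round $t$, and put $\tau=\min\{t,n\}$ and $k=\tau-1$. By Lemma~\ref{lem:conv} and \eqref{eq:double},
\[
\E[F(y_\tau)-F(w^*)]\le\frac{16G^2}{\lambda(\tau+1)},\qquad
\E\norm{y_\tau-w^*}^2\le\rho^2:=\frac{32G^2}{\lambda^2(\tau+1)}.
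\]
By convexity of $F$, for any number of copies,
\begin{equation}\label{eq:opt}
\sum_{t=1}^T\E[F(w_t)-F(w^*)]\le\frac{16G^2}\lambda\Big(\log T+\frac T{n+1}\Big)\le\frac{G^2}\lambda\big(16\log T+448(1+\Lambda)\big).
\end{equation}

Given the order and the schedule, $y_\tau$ is a function of $b_1,\dots,b_k$, and its conditional mean given $b_i=0$ does not depend on $z_i$. Apply Lemma~\ref{lem:bag}, and then average over the order and the schedule. This shows that $w_t$ satisfies the hypotheses of Lemma~\ref{lem:gap} with $\epsilon\le\rho\sqrt{1+k/M}$. Since $\sqrt k\rho\le6G/\lambda$, part (i) gives
\[
\E[f(w_t;z_t)-F(w_t)]\le\frac{12G^2}{\lambda T}\big(1+\sqrt{k/M}\big).
\]
For $k<M$ this is at most $24G^2/(\lambda T)$. For $k\ge M$ we have $\epsilon\le8G/(\lambda\sqrt M)$, and part (ii) gives the alternative bound
\[
\E[f(w_t;z_t)-F(w_t)]\le\frac{G^2}{\lambda T}\big(12+120\kappa/\sqrt M\big).
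\]
By \eqref{eq:param}, the gap is in every case at most $120(1+\Lambda)G^2/(\lambda T)$. Sum over $t$ and add \eqref{eq:opt}.
\end{proof}

\subsection{A single copy for long horizons}

The copies serve only to make the decision stable. \citet{skm} observed that small gradient steps are contractive in expectation. For long horizons this effect survives the replay noise, and bagging is no longer needed.

\begin{theorem}\label{thm:single}
There is an absolute constant $C$ such that for $T\ge C\kappa^7$, Algorithm~\ref{alg} with $J=1$ has $\Reg_T=O((G^2/\lambda)(\log T+\Lambda))$. It stores $m$ losses and $O(\min\{M,\log T\})$ vectors, and evaluates $O(T)$ gradients in total.
\end{theorem}

The proof is in Appendix~\ref{app:single}.

\subsection{The convex case}

Regularization extends the trade-off to losses whose average is merely convex.

\begin{corollary}\label{cor:convex}
Suppose Assumptions~\ref{as:lip} and~\ref{as:smooth} hold and $F$ is convex. Then some $m$-buffer algorithm has
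$\Reg_T=O\big(GD(\sqrt{T\log T}+T^{2/3}M^{-1/6})\big)$.
\end{corollary}
\begin{proof}
Let $\Gamma=1+\log T+(T/M)^{1/3}\le2T$ and $\alpha=(G/D)\sqrt{\Gamma/T}$. Adding $\frac\alpha2\norm{w-x_1}^2$ to each loss changes the regret by at most $\alpha D^2T/2$. The new losses are $3G$-Lipschitz and have an $\alpha$-strongly convex average, so Theorem~\ref{thm:main} bounds their regret by $O(G^2\Gamma/\alpha)$.
\end{proof}

\section{A Lower Bound for Every Buffer Size}\label{sec:lower}

Fix a bound $Q$ on the total number of queries. Some such bound is needed, since otherwise an algorithm could tabulate every loss in its auxiliary memory. In this section and in Appendix~\ref{app:construction} we set
\[
L=M+1,\qquad n=\lceil(T^2M)^{1/3}\rceil.
\]
We assume $T\ge C_0M$, where the absolute constant $C_0$ is large enough that $2M\le n\le2^{-16}T$.

\subsection{The hard instance}

Take orthonormal vectors $v_0,\dots,v_L$ and $(e_z)_{z\in Z}$. Write $s_\ell=\ip{v_\ell}x$ and $g_z=v_0+4\sqrt n\,e_z$. Define
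\[
h_0(x)=\max\Big\{0,\ \max_{1\le\ell\le L}\Big(s_0-\frac14-\frac\ell{8L}-\sqrt L\,s_\ell\Big)\Big\}.
\]
Let $h$ be the convolution of $h_0$, in the variables $s_0,\dots,s_L$, with a smooth symmetric density supported in a ball of radius $1/(32L^{3/2})$. Then $h$ is $C^\infty$, convex and $\sqrt{L+1}$-Lipschitz, and $h\ge h_0$. Over twice this radius, each affine piece and each difference of two pieces changes by less than $1/(8L)$. This gives the following properties.
\begin{enumerate}[label=(H\arabic*),nosep]
\item Near a point with $s_\ell=0$ for all $\ell>k$, where $0\le k<L$, the function $h$ depends only on $s_0,\dots,s_{k+1}$.
\item $h$ vanishes near every point with $s_0\le1/4$ and $s_1=\dots=s_L=0$.
\item $h(x^\circ)=0$ at $x^\circ=\frac34v_0+\frac1{2\sqrt L}\sum_{\ell\ge1}v_\ell$, and $\norm{x^\circ}\le1$.
\end{enumerate}

We track what the learner knows through subspaces that we call \emph{keys}. The \emph{base key} of $z$ is $\R g_z$, and it has generation $0$ and level $0$. A \emph{marked key} has a generation $j\ge1$ and a label $H\subseteq Z$ with $|H|\le n$, and its level is $n-|H|$. For a set $\cS$ of keys:
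\begin{itemize}[nosep]
\item $V(\cS)$ is the sum of the subspaces in $\cS$;
\item $\cH(\cS)$ consists of the labels of the marked keys in $\cS$, together with all sets of $n$ datapoints whose base keys lie in $\cS$;
\item $\cN_j(\cS,z)$ is the set of marked keys of generation at most $j$ whose label is $H\setminus\{z\}$ for some $H\in\cH(\cS)$.
\end{itemize}
Thus a query to $z$ raises the level of a label only if $z$ belongs to it. The next lemma, proved in Appendix~\ref{app:construction}, realizes this rule with smooth functions. We write $\bar\phi=\frac1T\sum_z\phi_z$.

\begin{lemma}\label{lem:instance}
There are a finite-dimensional Euclidean space $X$ containing the vectors above, $C^\infty$ functions $\phi_z:X\to\R$, a finite family of keys in $X$ that includes the base keys, and $\delta_0\in(0,1/(64\sqrt L)]$ such that:
\begin{enumerate}[label=\upshape(\roman*),nosep]
\item On the unit ball, $|\phi_z-h|\le\frac1{64}$, $\norm{\nabla\phi_z}\le\frac{4T}n\sqrt{L+1}$ and $\nabla^2\bar\phi\succeq-\frac18I$.
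\item Every key of level at most $M$ is orthogonal to $v_L$.
\item Let $1\le j\le Q$, and let $\cS$ consist of keys of generation less than $j$ and level at most $M$. Then $\nabla\phi_z(x)\in V(\cN_j(\cS,z))$ for every $z$ and every $x$ within distance $2\delta_0$ of the unit ball of $V(\cS)$.
\end{enumerate}
\end{lemma}

\subsection{The regret bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $G,\lambda>0$, $m\ge0$, $T\ge C_0(m+1)$ and $Q$, there are $d$, $\beta$ and a ball $W\subset\R^d$ such that every $m$-buffer algorithm making at most $Q$ queries has
\[
\Reg_T\ge c\,\frac{G^2}\lambda\Big(\frac T{m+1}\Big)^{1/3}
\qquad\text{and}\qquad
\Reg_T\ge c\,GD\,\frac{T^{2/3}}{(m+1)^{1/6}}
\]
on some instance satisfying Assumptions~\ref{as:lip}--\ref{as:sc}.
\end{theorem}
\begin{proof}
Let $W$ be the unit ball of $\R^d$, where $d\ge64(Q+T)\dim X/\delta_0^2$. Let $U:X\to\R^d$ be a uniformly random linear isometry, and define
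\[
\psi_z(x)=\phi_z(x)-\ip{g_z}x,\qquad f(w;z)=\tfrac18\norm w^2+\psi_z(U^\top w).
\]
By Lemma~\ref{lem:instance}(i), $F$ is $\lambda_0$-strongly convex with $\lambda_0=1/8$. Since $T\sqrt M/n\le\sqrt n$ and $L+1\le3M$, all gradients have norm at most $\frac14+\sqrt{17n}+4\sqrt{3n}\le G_0:=12\sqrt n$. By compactness, the losses are smooth with a constant that does not depend on $U$.

\emph{An idealized run.} We run the algorithm with modified answers, assuming without loss of generality that it obeys the protocol on every sequence of answers. Start with $\cS_0=\emptyset$. At the $q$th query $(w,z)$, set
\[
\cS_q=\cS_{q-1}\cup\{\R g_z\}\cup\cN_q(\cS_{q-1},z),
\]
and let $\Pi_q$ be the orthogonal projection onto $V(\cS_q)$. Answer with the value and gradient at $w$ of $w'\mapsto\frac18\norm{w'}^2+\psi_z(\Pi_qU^\top w')$.

We claim that every $H\in\cH(\cS_q)$ contains at least $n-M$ datapoints discarded before query $q$. If $H$ comes from $n$ base keys, then all its members have arrived, and at most $M$ of them are not discarded. The property passes from $H$ to $H\setminus\{z\}$, because a queried datapoint $z$ is not discarded. The claim follows by induction. Hence all keys in $\cS_q$ have level at most $M$. They also have generation at most $q$.

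The answers to the first $q$ queries depend on $U$ only through its restriction to $V(\cS_q)$. Together with the order and the seed, these answers determine the next query and $\cS_{q+1}$. So, by induction, given the order, the seed and the restrictions exposed so far, $U$ maps $V(\cS_q)^\perp$ into $(UV(\cS_q))^\perp$ by a uniformly random isometry. Any point $w$ played or queried after exactly $q$ answers therefore has $\E\norm{(I-\Pi_q)U^\top w}^2\le\dim X/d$. By Markov's inequality and a union bound, with probability at least $63/64$ all these points satisfy
\begin{equation}\label{eq:good}
\norm{(I-\Pi_q)U^\top w}\le\delta_0.
\end{equation}

\emph{On this event the idealized run is the real run.} Consider query $q$ and put $x=\Pi_{q-1}U^\top w$. By Lemma~\ref{lem:instance}(iii), $\nabla\psi_z\in V(\cS_q)$ on the ball of radius $2\delta_0$ around $x$. This ball is convex and $\Pi_q$ maps it into itself, so $\psi_z=\psi_z\circ\Pi_q$ on it. By \eqref{eq:good}, $U^\top w$ lies in its interior. The modified answer is therefore the true one.

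\emph{The regret.} In the real run, put $x=U^\top w_t$. On the event above, Lemma~\ref{lem:instance}(ii) gives $|s_L|\le\delta_0$, so
\[
\phi_{z_t}(x)-s_0\ge h_0(x)-s_0-\tfrac1{64}\ge-\tfrac38-\sqrt L\,\delta_0-\tfrac1{64}\ge-\tfrac{26}{64}.
\]
Off the event, the left side is at least $-2$. Given $U$ and the past, $z_t$ is uniform on $T-t+1$ datapoints, so $\E\ip{e_{z_t}}x\le(T-t+1)^{-1/2}$. It follows that
\[
\sum_t\E f(w_t;z_t)\ge-\tfrac{28}{64}T-8\sqrt{nT}\ge-\tfrac{30}{64}T.
\]
On the other hand, (H3) gives $F(Ux^\circ)\le\frac18+\frac1{64}-\frac34=-\frac{39}{64}$. Thus $\Reg_T\ge T/8$ for some $U$.

Since $G_0^2/\lambda_0=1152n$, $G_0D=24\sqrt n$ and $n\le2(T^2M)^{1/3}$, both bounds hold with the parameters $G_0,\lambda_0$. Passing to $af(w/r;z)$ on the ball of radius $r$ attains any prescribed $G$ and $\lambda$, and multiplies each of $\Reg_T$, $G^2/\lambda$ and $GD$ by $a$.
\end{proof}

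The second inequality shows that the term $T^{2/3}M^{-1/6}$ in Corollary~\ref{cor:convex} is also necessary in the worst case over $\beta$.

\begin{corollary}
Consider $m$-buffer algorithms whose number of queries is bounded independently of $d$ and $\beta$. Their minimax regret, over all $d$, $\beta$ and instances satisfying Assumptions~\ref{as:lip}--\ref{as:sc}, is
\[
\Theta\Big(\frac{G^2}\lambda\Big(\log T+\Big(\frac T{m+1}\Big)^{1/3}\Big)\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives the upper bound, with at most $4T^2$ queries. \citet{hk} show that every online algorithm, even with full information, has expected regret $\Omega((G^2/\lambda)\log T)$ on some i.i.d.\ sequence of $G$-Lipschitz, $\lambda$-strongly convex quadratics. Given its multiset, such a sequence is in random order, so this bound holds in our model. It suffices when $T<C_0M$. Otherwise, combine it with Theorem~\ref{thm:lower}.
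\end{proof}

\appendix

\section{Stability of a single copy}\label{app:single}

We rescale so that $G=\lambda=1$ and $\beta=\kappa$. Let $t_0=\lceil40\kappa^2\rceil$. Since $1+\Lambda\le2\kappa$, a large enough $C$ in Theorem~\ref{thm:single} ensures $n\ge81t_0^3$. Then \eqref{eq:param} gives $28n\kappa\le T\sqrt M$. Let $x_t^{(i)}$ be the iterate obtained when $b_i$ is replaced by $0$, and put $\Delta_t=\sum_{i<t}\E_{\mathrm{free}}\norm{x_t-x_t^{(i)}}^2$.

\begin{lemma}\label{lem:contract}
$\Delta_t\le96(1/t+t_0^2/t^2)$ for all $t\le n$.
\end{lemma}
\begin{proof}
All expectations are under the free schedule. The point $x_t^{(i)}$ has the law of $x_t$ conditioned on $b_i=0$. Lemma~\ref{lem:conv} therefore gives $\E\norm{x_t-x_t^{(i)}}^2\le2(16+32)/t$, and so $\Delta_t\le96$ for all $t$. This proves the claim for $t\le t_0$.

Let $t_0\le t<n$, and assume the claim up to $t$. Fix $i<t$, mark the quantities of the modified run with primes, and put $\delta_s=x_s-x'_s$. The iterates of both runs up to time $t$ are $\cF_t$-measurable. The map $a_t$ is $\kappa$-Lipschitz, and $\norm{a_t(x)-a'_t(x)}\le2/T$ for all $x$. By unbiasedness of $a_t$ and strong convexity,
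\[
\E\ip{\hat g_t-\hat g'_t}{\delta_t}\ge\E\norm{\delta_t}^2-\frac2T\E\norm{\delta_t}\ge\frac78\E\norm{\delta_t}^2-\frac8{T^2}.
\]
In addition,
\[
\E\norm{\hat g_t-\hat g'_t}^2\le4\kappa^2\E\norm{\delta_t}^2+\frac{16}{T^2}+2\E\norm{\zeta_t-\zeta'_t}^2.
\]
The summands of $\zeta_t-\zeta'_t$ are orthogonal in $L^2$. The one with $s=i$ is the $i$th summand of $\zeta_t$, so the second moments of these sum over $i$ to $\E\norm{\zeta_t}^2\le1$. For $s\ne i$, the vector multiplying $(I_{s,t}/p_s-1)/T$ has norm at most $\kappa(\norm{\delta_t}+\norm{\delta_{\bar s}})$. Using \eqref{eq:var} and $28n\kappa\le T\sqrt M$,
\[
\sum_{i<t}\E\norm{\hat g_t-\hat g'_t}^2\le4\kappa^2\Delta_t+3+\frac1{49\sqrt n}\sum_{s<t}\sqrt s\,(\Delta_t+\Delta_{\bar s}).
\]
We bound $\Delta_{\bar s}$ by $96$ for $s\le t_0$, and by the induction hypothesis otherwise. This gives
\[
\sum_{s<t}\sqrt s\,\Delta_{\bar s}\le96\big(4\sqrt n+9t_0^{3/2}\big)\le480\sqrt n,
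\]
so that $\sum_{i<t}\E\norm{\hat g_t-\hat g'_t}^2\le(4\kappa^2+t/49)\Delta_t+13$.

The new index $i=t$ contributes at most $4\eta_t^2$ to $\Delta_{t+1}$, and $16\eta_tt/T^2\le\eta_t^2$. Expanding the update and using $\eta_t(4\kappa^2+t/49)\le1/4$, we obtain
\[
\Delta_{t+1}\le\Big(1-\frac74\eta_t\Big)\Delta_t+\eta_t^2\Big(\Big(4\kappa^2+\frac t{49}\Big)\Delta_t+18\Big)
\le\frac{t-2}{t+1}\Delta_t+\frac{72}{(t+1)^2}.
\]
The claim for $t+1$ follows, because $\frac{t-2}t+\frac1{t+1}\le1$ and $(t-2)(t+1)\le t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\tau=\min\{t,n\}$. Apply Lemma~\ref{lem:gap}(i) to $w_t=y_\tau$, taking $w^{(i)}$ to be the proposal of the run with $b_i$ replaced by $0$. Minkowski's inequality, \eqref{eq:double} and Lemma~\ref{lem:contract} give
\[
\epsilon\le\sum_{s\le\tau}\frac{2s}{\tau(\tau+1)}\sqrt{2\Delta_s}=O\big(\tau^{-1/2}+t_0/\tau\big).
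\]
Hence $\E[f(w_t;z_t)-F(w_t)]=O((1+t_0/\sqrt\tau)/T)$. These bounds sum to $O(1+t_0/\sqrt n)=O(1)$, and \eqref{eq:opt} completes the proof.
\end{proof}

\section{Construction of the hard instance}\label{app:construction}

We prove Lemma~\ref{lem:instance} by finitely many local modifications, each of which enlarges the space. At every step we have an orthogonal decomposition $X=X_0\oplus\dots\oplus X_L$, $C^\infty$ functions $\phi_z$, and a finite family of keys. Write $x^{[\ell]}$ and $\nabla_\ell$ for components in $X_\ell$, and $\pi_k$ for the projection onto $X_{\le k}=X_0\oplus\dots\oplus X_k$. Existing functions are extended to be constant in new coordinates. With $\gamma_\ell=1+\norm{\nabla_\ell h}$, we maintain three invariants.
\begin{enumerate}[label=(P\arabic*)]
\item The sum of all keys is direct, and a key of level $k$ lies in $X_{\le k}$.
\item For all $k<L$ and all $z$, $\nabla\phi_z\in X_{\le k+1}$ on a neighborhood of $X_{\le k}$.
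\item On the closed unit ball, for all $z$ and $\ell$,
\[
|\phi_z-h|<\tfrac1{64},\qquad\norm{\nabla^2\bar\phi-\nabla^2h}<\tfrac18,\qquad
\norm{\nabla_\ell\bar\phi}<\gamma_\ell,\qquad\norm{\nabla_\ell\phi_z}<\tfrac{2T}n\gamma_\ell.
\]
\end{enumerate}
Initially $X_0$ is spanned by $v_0$ and the $e_z$, $X_\ell=\R v_\ell$ for $\ell\ge1$, the only keys are the base keys, and $\phi_z=h$. The invariants then hold, with (P2) given by (H1).

\begin{lemma}[local modification]\label{lem:local}
Suppose the invariants hold. Let $0\le k\le M$, $|H|=n-k$, $p\in X_{\le k}$ and $r>0$, with $\norm{p^{[k]}}\ge3r$ if $k\ge1$. We can enlarge $X$, add for each $z$ a key $V_z$ with label $H\setminus\{z\}$, and replace $\phi_z$ by $\phi'_z$, so that the invariants still hold and, for every $z$ and every $x$ in the old space:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item if $\norm{x-p}\ge3r$, then $\phi'_z=\phi_z$ near $x$;
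\item if $x\in X_{\le k}$, then $\nabla\phi'_z\in\R\nabla\phi_z+V_z$ near $x$;
\item if $x\in X_{\le k}$ and $\norm{x-p}<r$, then $\nabla\phi'_z\in V_z$ near $x$.
\end{enumerate}
Here neighborhoods are taken in the enlarged space.
\end{lemma}
\begin{proof}
\emph{Step 1: moving the dependence on level $k+1$ to the losses in $H$.}
Let $c_z=T/|H|\le2T/n$ for $z\in H$, and $c_z=0$ otherwise. The functions
\[
\tilde\phi_z(x)=\phi_z(\pi_kx)+c_z\big(\bar\phi(x)-\bar\phi(\pi_kx)\big)
\]
have average $\bar\phi$. By (P2) and compactness, for small $r'>0$ the convex set
\[
R=\{x:\norm{\pi_kx-p}\le2r,\ \norm{x^{[\ell]}}\le r'\text{ for all }\ell>k\}
\]
lies in the open ball of radius $3r$ around $p$, and $\nabla\phi_z\in X_{\le k+1}$ on $R$ for all $z$. So $\phi_z=\phi_z\circ\pi_{k+1}$ on $R$, and uniformly on $R$,
\begin{equation}\label{eq:taylor}
\tilde\phi_z-\phi_z=O(\norm{x^{[k+1]}}),\qquad
\nabla\tilde\phi_z=\pi_k\nabla\phi_z+c_z(I-\pi_k)\nabla\bar\phi+O(\norm{x^{[k+1]}}).
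\end{equation}

We choose smooth cutoffs with values in $[0,1]$. Let $\omega$ on $X_{\le k}$ equal $1$ within distance $r$ of $p$ and $0$ beyond distance $2r$. For $\ell>k+1$, let $\omega_\ell$ on $X_\ell$ equal $1$ near $0$ and $0$ beyond radius $r'$. For $0<\delta\le r'$, let $\theta$ on $[0,\infty)$ equal $1$ near $0$ and $0$ beyond $\delta$, with $|t\theta'(t)|\le\delta$. For instance, take $\theta(t)=\vartheta(\delta\log(t/\delta))$, where $\vartheta$ is smooth, $1$-Lipschitz, and drops from $1$ to $0$ on $[-2,0]$. Define
\[
\Omega(x)=\omega(\pi_kx)\,\theta(\norm{x^{[k+1]}})\prod_{\ell>k+1}\omega_\ell(x^{[\ell]}),\qquad
\phi^0_z=(1-\Omega)\phi_z+\Omega\tilde\phi_z.
\]
The average of the $\phi^0_z$ is exactly $\bar\phi$. By \eqref{eq:taylor} and the bound on $t\theta'(t)$, we have $(\tilde\phi_z-\phi_z)\nabla\Omega=O(\delta)$, with constants independent of $\delta$. Thus $\phi^0_z=\phi_z+O(\delta)$, and each $\nabla_\ell\phi^0_z$ is within $O(\delta)$ of a convex combination of $\nabla_\ell\phi_z$ and $c_z\nabla_\ell\bar\phi$. The inequalities in (P3) are strict on a compact set, so we can fix $\delta$ such that they hold for $\phi^0_z$.

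\emph{Step 2: marking the gradients.}
Let $k_z=k+1$ for $z\in H$, and $k_z=k$ otherwise. For each $z$, add to $X_{k_z}$ a new orthogonal block $Y_z$, with a bijective isometry $J_z$ from the old $X_{\le k_z}$ to $Y_z$. Call the enlarged space $X'$. For $x'=x+\sum_{z'}y_{z'}$, where $x\in X$ and $y_{z'}\in Y_{z'}$, and for $\varepsilon>0$, put $P_zx'=x+\varepsilon J_z^{-1}y_z$. Define
\begin{gather*}
V_z=P_z^\top X_{\le k_z}=\{u+\varepsilon J_zu:u\in X_{\le k_z}\},\\
\phi'_z(x')=\big(1-\Omega(P_zx')\big)\phi_z(x)+\Omega(P_zx')\,\tilde\phi_z(P_zx').
\end{gather*}
The key $V_z$ projects injectively to $Y_z$, and all other current keys are orthogonal to $Y_z$. This gives (P1). As $\varepsilon\to0$, the function $\phi'_z$ tends to $\phi^0_z$ in $C^2$ on bounded sets, so (P3) holds for small $\varepsilon$. Claim (a) holds because $\Omega$ is supported in $R$.

For the remaining claims, we compute
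\begin{equation}\label{eq:grad}
\nabla\phi'_z(x')=(1-\Omega)\nabla\phi_z(x)+P_z^\top\big[\Omega\nabla\tilde\phi_z+(\tilde\phi_z-\phi_z(x))\nabla\Omega\big],
\end{equation}
where $\Omega$, $\tilde\phi_z$ and their gradients are evaluated at $P_zx'$. Let $k\le i<L$. Near $X_{\le i}$, the cutoffs of levels above $i$ are constant, so $\nabla\Omega\in X_{\le i}$. Also $\nabla\tilde\phi_z\in X_{\le i+1}$ there, by (P2). Since $P_zX'_{\le i}\subseteq X_{\le i}$ and $P_z^\top X_{\le i+1}\subseteq X'_{\le i+1}$, equation \eqref{eq:grad} gives (P2) at level $i$. At levels $i<k$, (P2) follows from (a) and $\norm{p^{[k]}}\ge3r$.

Finally, if $z\notin H$ then $\nabla\tilde\phi_z\in X_{\le k}$ everywhere. So for every $z$, the bracket in \eqref{eq:grad} lies in $X_{\le k_z}$ near $X_{\le k}$, which proves (b). In case (c) we also have $\Omega=1$ near $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
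By (P1), a point $x$ in the sum of the keys has a unique decomposition. Let $\supp x$ be the set of keys in which its component is nonzero. Call $x$ \emph{$j$-safe} if, for every $z$,
\[
\nabla\phi_z\in V(\cN_j(\supp x,z))\quad\text{on a neighborhood of }x\text{ in }X.
\]
Let $K_{j,k}$ be the closed unit ball of the sum of the keys of generation less than $j$ and level at most $k$. Put $K_j=K_{j,M}$ and $K_0=K_{j,-1}=\emptyset$. A sufficiently small perturbation within $K_j$ can only enlarge the support, so the $j$-safe points form a relatively open subset of $K_j$.

We proceed in stages $j=1,\dots,Q$. Stage $j$ adds only keys of generation $j$, so it does not change $K_j$. It will make all of $K_j$ $j$-safe, while leaving the functions unchanged near $K_{j-1}$. Within the stage we treat $k=0,\dots,M$ in turn. Suppose $K_{j-1}$ and $K_{j,k-1}$ are $j$-safe, and let $A$ be the compact set of points of $K_{j,k}$ that are not. For each $p\in A$ we choose $H_p\in\cH(\supp p)$ of size $n-k$.

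\begin{itemize}
\item Suppose $k\ge1$. Since $p\notin K_{j,k-1}$, its support contains a key of level $k$. Take a most recently created such key, and let $H_p$ be its label. Its block $Y_z\subseteq X_k$ is orthogonal to all other keys in the support, so $p^{[k]}\ne0$.
\item Suppose $k=0$ and the support contains a marked key. Let $H_p$ be its label.
\item Otherwise $p=\sum_z\alpha_zg_z\in K_1$. As $p$ is not $j$-safe, we must have $j=1$, and no modification has been made yet. If at most $n$ coefficients were nonzero, then $16n\sum_z\alpha_z^2\le1$ would give $\ip{v_0}p\le1/4$, and $p$ would be safe by (H2). So we can take $H_p$ to be $n$ datapoints with nonzero coefficients.
\end{itemize}

Choose $r_p>0$ such that the ball of radius $3r_p$ around $p$ misses $K_{j-1}$, and every $x\in K_j$ in this ball has $H_p\in\cH(\supp x)$. If $k\ge1$, require also that $3r_p\le\norm{p^{[k]}}$. Cover $A$ by finitely many of the open balls with centers $p$ and radii $r_p$. Apply Lemma~\ref{lem:local} to each in turn, giving the new keys generation $j$.

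By (a), nothing changes near $K_{j-1}$. For $x\in K_{j,k}$ within distance $3r_p$ of $p$, the new key $V_z$ belongs to $\cN_j(\supp x,z)$. So by (a) and (b), every $j$-safe point of $K_{j,k}$ stays $j$-safe. By (c), the points of $K_{j,k}$ at distance less than $r_p$ from $p$ become $j$-safe. After these modifications all of $K_{j,k}$ is $j$-safe, as required.

At the end, $K_j$ is $j$-safe for every $j\le Q$. The set $\cN_j(\cS,z)$ is increasing in $\cS$, the unit ball of $V(\cS)$ is compact, and there are finitely many triples $(j,\cS,z)$. This gives (iii) for small enough $\delta_0$. Claim (ii) follows from (P1), since $v_L\in X_L$ and $L>M$. Claim (i) follows from (P3), the convexity of $h$, and $\sum_\ell\gamma_\ell^2\le4(L+1)$.
\end{proof}

\end{document}
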